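\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf\Large Exact tails and Gumbel limit laws for Shepp statistics of Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $Z$ be the Hermite process of any order $q\ge2$ and any Hurst index $H\in(1/2,1)$. We find the exact asymptotics of the upper tail of $Z(1)$ and of the largest increment of $Z$ over windows of bounded length, and we prove a Gumbel limit law for this largest increment. The Pickands constant that appears has index $2-2(1-H)/q$, rather than $2H$. The main step is to show that the variational problem governing large values of $Z$ has a unique positive maximizer, and that this maximizer is nondegenerate. As applications we obtain the exact almost sure modulus of continuity of $Z$, and a Gumbel law for long moving sums of a polynomial of long-memory fractional Gaussian noise.

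\section{Introduction}

Two theorems of Pickands (1969) are the model for much of the theory of extremes in continuous time. Let $G$ be a continuous centered stationary Gaussian process whose covariance satisfies $r(t)=1-|t|^\alpha+o(|t|^\alpha)$ as $t\to0$ and $r(t)<1$ for $t\neq0$. The first theorem says that
\begin{equation}\label{pick}
\PP\Big(\sup_{0\le t\le L}G(t)>u\Big)\sim L\,\cH_\alpha u^{2/\alpha}\Psi(u),\qquad u\to\infty,
\end{equation}
where $\Psi$ is the standard normal tail and $\cH_\alpha$ is the Pickands constant. The second says that, under Berman's condition $r(t)\ln t\to0$, the normalized maximum over a long interval has a Gumbel limit. See Leadbetter et al. (1983) and Piterbarg (1996).

For a process $Z$ with stationary increments, put
\begin{equation}\label{shepp}
Y(s,t)=Z(s+t)-Z(s).
\end{equation}
This field is homogeneous in $s$ but not in $t$. Its supremum over $[0,S]\times[0,T]$ is the maximum of the Shepp statistics, named after Shepp (1971). Maxima of this kind calibrate scan and moving sum tests (see e.g. Sharpnack and Arias-Castro (2016)), and for $T\to0$ they describe the modulus of continuity of $Z$. Analogues of Pickands' theorems were obtained by Zholud (2008) for Brownian motion and by Hashorva and Tan (2013) for fractional Brownian motion (fBm) with $H<1/2$. D\c{e}bicki, Hashorva and Ji (2016) found the tail for a class of non-homogeneous Gaussian fields. Tan (2015) proved the Gumbel law for that class, and deduced it for the Shepp statistics of a range of Gaussian processes with stationary increments. Tan and Zheng (2019) treat standardized increments.

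Under long memory, the Gaussian process is only the first of infinitely many scaling limits. Suppose that a stationary Gaussian sequence has correlations asymptotic to a multiple of $n^{-D}$, and that $f$ has Hermite rank $q$ with $qD<1$. Then the partial sums of $f$ along the sequence scale to the Hermite process of order $q$ (Dobrushin and Major (1979), Taqqu (1979)). This process is fBm for $q=1$ and the Rosenblatt process for $q=2$. For $q\ge2$ it is not Gaussian.

Much less is known about its extremes. Borell (1978) and Ledoux (1990) give tails on the logarithmic scale, and Mori and Oodaira (1986) proved the law of the iterated logarithm. For $q=2$, the exact tail of $Z(1)$ follows from Zolotarev (1961), and Albin (1998) studied the supremum of $Z$ itself. Hashorva, Korshunov and Piterbarg (2015) and Piterbarg (2016) obtained exact asymptotics for homogeneous functions of finitely many Gaussian variables or processes, under assumptions on the maximum points of the function. The modulus of continuity of $Z$ is known to be $O(T^H(\ln(1/T))^{q/2})$, see e.g. Loosveldt (2023), and this order is sharp for $q=2$ (Daw and Loosveldt (2022)). Ayache (2020) gives lower bounds for local oscillations. We know of no limit law for the Shepp statistics when $q\ge2$, and of no exact asymptotics for the tail of $Z(1)$ when $q\ge3$.

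In this paper we prove both of Pickands' theorems for the field \eqref{shepp}, for every $q\ge2$ and every $H\in(1/2,1)$. The main difficulty is analytic. A large increment occurs when the underlying noise follows the maximizer of a variational problem, which is nonlinear for $q\ge3$. Exact asymptotics require control of its maximizers and of the second variation at them. We prove uniqueness and nondegeneracy, so our theorems assume neither.

Several ideas come from earlier work. Counting nodal domains of the Caffarelli--Silvestre extension is the method of Frank and Lenzmann (2013). Nodal arguments for least energy solutions go back to Lin (1994), and were developed for fractional Dirichlet problems by Fall and Weth (2023) and Dieb, Ianni and Salda\~na (2023). Those papers concern other equations; existence and symmetry for equations of our type were studied by Dou and Zhu (2019). In the probabilistic part we combine the Laplace method on Wiener space (Ellis and Rosen (1982), Friz and Klose (2022)) with the weighting identity of Siegmund and Yakir (2000) and Dieker and Yakir (2014).

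Section 2 introduces the process and the variational problem. Section 3 states the main results and Section 4 gives two applications. The proofs are in Section 5, and two auxiliary estimates are in Section 6.

\section{Preliminaries}

Fix an integer $q\ge2$ and $H\in(1/2,1)$, and set
\[
D=\frac{2(1-H)}{q},\qquad \alpha=2-D,\qquad \sigma^2=\frac{2}{(1-D)(2-D)},\qquad K(x)=|x|^{-D}.
\]
Thus $qD<1$, $D<1/2$ and $3/2<\alpha<2$. The letters $c,C$ denote positive constants that may change from line to line.

Let $k(x)=c_Dx_+^{-(1+D)/2}$, with $c_D$ chosen so that $\int k(x-z)k(x'-z)\,dz=K(x-x')$. Let $\xi$ be Gaussian white noise on $\R$, with multiple Wiener--It\^o integrals $I_j$. Define $Z_0(t)=t$ and
\[
Z_j(t)=I_j\Big(\int_0^tk(x-\cdot)^{\otimes j}dx\Big),\qquad 1\le j\le q,\quad t\in\R .
\]
The variance of $Z_j(t)-Z_j(s)$ is $j!\int_s^t\!\int_s^tK(x-x')^j\,dx\,dx'$, which is a multiple of $|t-s|^{2-jD}$. We take continuous versions. The {\it Hermite process} is $Z=Z_q$. It is $H$-self-similar with stationary increments, and $\E Z(1)^2=q!/(H(2H-1))$. The process $Z_1/\sigma$ is a standard fBm with Hurst index $\alpha/2$.

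Let $\cE=\{k*g:g\in L^2(\R)\}$ with $\|k*g\|=\|g\|_2$, and write $\xi(k*g)=I_1(g)$. Up to a constant factor in the norm, $\cE$ is the Sobolev space $\dot H^{(1-D)/2}(\R)$. It embeds continuously in $L^{2/D}(\R)$, and compactly in $L^q$ of a bounded interval. For compactly supported $f\in L^{q/(q-1)}$ we have $K*f\in\cE$ and
\begin{equation}\label{rep}
\langle K*f,v\rangle=\int fv,\qquad v\in\cE .
\end{equation}
The variational problem is
\begin{equation}\label{var}
\Lambda=\sup\Big\{\int_0^1|v|^q:\ v\in\cE,\ \|v\|\le1\Big\}.
\end{equation}
By \eqref{rep} and duality,
\begin{equation}\label{dual}
\Lambda^{2/q}=\sup\Big\{\int_0^1\!\!\int_0^1\frac{f(x)f(z)}{|x-z|^{D}}\,dx\,dz:\ \|f\|_{L^{q/(q-1)}[0,1]}=1\Big\}.
\end{equation}
Since $\|v(\cdot/t)\|^2=t^D\|v\|^2$, we also have
\begin{equation}\label{scale}
\int_a^{a+t}|v|^q\le\Lambda t^H\|v\|^q,\qquad a\in\R,\ t\ge0 .
\end{equation}

We use two known probabilistic facts. The first is hypercontractivity (see Janson (1997)): a variable $F$ in the sum of the chaoses of order at most $j$ satisfies $\|F\|_p\le(p-1)^{j/2}\|F\|_2$ for $p\ge2$. Write $\|\cdot\|_\gamma$ for the $\gamma$-H\"older seminorm on a fixed bounded interval. If a continuous process $F$ in these chaoses satisfies $\E(F(t)-F(s))^2\le\varepsilon^2|t-s|^{2\gamma'}$ with $\gamma'>\gamma$, then hypercontractivity and Kolmogorov's chaining bound give
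\begin{equation}\label{hyp}
\PP(\|F\|_\gamma>\varepsilon z)\le C\exp(-cz^{2/j}),\qquad z>0 .
\end{equation}
The second is the formula of Dieker and Yakir (2014). If $B_\alpha$ is a two-sided standard fBm with Hurst index $\alpha/2$ and $U_\infty(\tau)=\sqrt2B_\alpha(\tau)-|\tau|^\alpha$, then
\begin{equation}\label{DY}
\cH_\alpha=\E\left[\frac{\sup_{\R}e^{U_\infty}}{\int_\R e^{U_\infty(\tau)}d\tau}\right].
\end{equation}

\section{Main Results}

We begin with the variational problem.

\begin{theo}\label{T1}
Problem \eqref{var} has exactly two maximizers, $h$ and $-h$, where $h>0$. The function $h$ satisfies $h(0)^q=h(1)^q=H\Lambda$. The operator
\begin{equation}\label{A}
Av(x)=\frac{q-1}{\Lambda}\int_0^1|x-z|^{-D}h(z)^{q-2}v(z)\,dz
\end{equation}
on $\cE$ is self-adjoint and Hilbert--Schmidt, and $Ah=(q-1)h$. Its nonzero eigenvalues on the orthogonal complement of $h$ satisfy
\[
1>\theta_1\ge\theta_2\ge\cdots>0 .
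\]
\end{theo}

It follows that the constants
\[
\Delta=e^{-(q-1)/2}\prod_{i\ge1}(1-\theta_i)^{-1/2}e^{-\theta_i/2},\qquad c_0=\sigma^2H^{2-2/q}\Lambda^{-2/q}
\]
are positive and finite. Let $Y$ be the field \eqref{shepp} of the Hermite process. We treat one-sided and two-sided increments together. Let $X$ denote either $Y$ or $|Y|$, and put
\[
M(S,T)=\sup_{0\le s\le S,\ 0\le t\le T}X(s,t),\qquad
\nu=\begin{cases}1,&\text{if $X=Y$ and $q$ is odd},\\ 2,&\text{otherwise}.\end{cases}
\]

\begin{theo}\label{T2}
Write $u=\Lambda\lambda^q$. As $u\to\infty$,
\begin{equation}\label{one}
\PP(X(0,1)>u)\sim\PP\Big(\sup_{0\le t\le1}X(0,t)>u\Big)\sim\nu\Delta\,\Psi(\lambda),
\end{equation}
and, for every fixed $L>0$,
\begin{equation}\label{tail}
\PP(M(L,1)>u)\sim L\mu(u),\qquad \mu(u)=\nu\Delta\,\cH_\alpha\,(c_0\lambda^2)^{1/\alpha}\,\Psi(\lambda).
\end{equation}
\end{theo}

\begin{theo}\label{T3}
Let $S,T>0$ vary in any way such that $S/T\to\infty$. Then
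\[
\sup_{x\in\R}\left|\PP\left(\frac{T^{-H}M(S,T)-\Lambda a^{q}}{q\Lambda a^{q-2}}-\omega\le x\right)-\exp(-e^{-x})\right|\to0,
\]
where $a=\sqrt{2\ln(S/T)}$ and
\[
\omega=\ln\Big((2\pi)^{-1/2}\,\nu\Delta\,\cH_\alpha\,c_0^{1/\alpha}\,a^{2/\alpha-1}\Big).
\]
\end{theo}

{\bf Remark 3.1:} The process $Z$ has the covariance of a multiple of fBm with Hurst index $H$. Nevertheless the Pickands constant in \eqref{tail} is that of the smoother process $Z_1$. Putting $q=1$ formally gives $\alpha=2H$, $\Lambda=\sigma$ and $\Delta=c_0=1$, which recovers the fBm case $H>1/2$ of Example 4.2 in Tan (2015).

{\bf Remark 3.2:} For even $q$ the downward increments have a lighter tail, so $Y$ and $|Y|$ have the same asymptotics. The maximum of $-Y$ for even $q$ is a different problem, which we do not treat.

\section{Applications}

\subsection{Modulus of continuity}

The first application is the analogue of L\'evy's theorem, with its constant.

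\begin{pro}\label{P1}
Almost surely,
\[
\lim_{T\downarrow0}\ \frac{\sup\{|Z(t)-Z(s)|:\ s,t\in[0,1],\ |t-s|\le T\}}{T^H\big(2\ln(1/T)\big)^{q/2}}=\Lambda .
\]
\end{pro}

{\bf Example 4.1:} For the Rosenblatt process, $q=2$ and $\alpha=1+H$. Let $\kappa_0>\kappa_1\ge\cdots$ be the eigenvalues of the kernel $|x-z|^{H-1}$ on $L^2[0,1]$. Then $\Lambda=\kappa_0$, $\theta_i=\kappa_i/\kappa_0$ and $c_0=2/((1+H)\kappa_0)$. By Theorem \ref{T3},
\[
\frac{M(S,1)}{2\kappa_0}-\ln S-\Big(\frac1{1+H}-\frac12\Big)\ln(2\ln S)-\ln\Big(\sqrt{2/\pi}\,\Delta\,\cH_{1+H}\,c_0^{1/(1+H)}\Big)
\]
converges in distribution to the standard Gumbel law as $S\to\infty$.

\subsection{Moving sums with long memory}

Let $(G_i)$ be standard fractional Gaussian noise with Hurst index $1-D/2$. Let $f=\sum_{j=q}^pf_j\,\mathrm{He}_j$ be a polynomial of Hermite rank $q$ with $f_q>0$, where $\mathrm{He}_j$ are the monic Hermite polynomials. Define
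\[
\widehat M(n,m)=\max_{0\le i\le n,\ 0\le l\le m}\ \sum_{j=i+1}^{i+l}f(G_j).
\]

\begin{pro}\label{P2}
Suppose that $n/m\to\infty$ and $\ln m/\ln\ln n\to\infty$. Then the conclusion of Theorem \ref{T3}, with $X=Y$, $S=n$ and $T=m$, holds with $\sigma^q\widehat M(n,m)/f_q$ in place of $M(S,T)$.
\end{pro}

\section{Proofs}

\subsection{The variational problem}

In this subsection ``even'' and ``odd'' refer to the reflection $x\mapsto1-x$. For a positive maximizer $h$ we write $A_h$ for the operator \eqref{A}.

\begin{lem}\label{L1}
The supremum \eqref{var} is attained. Every maximizer has the form $\pm h$, where $h>0$ and
\begin{equation}\label{EL}
\Lambda h=K*(h^{q-1}\one_{[0,1]}).
\end{equation}
Such an $h$ is H\"older continuous with exponent $1-D$, even, nonincreasing on $[1/2,\infty)$, and tends to $0$ at infinity. Moreover $h(0)^q=h(1)^q=H\Lambda$. The operator $A_h$ is self-adjoint and Hilbert--Schmidt, $A_hh=(q-1)h$, and $0\le A_h\le1$ on $h^\perp$.
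\end{lem}

{\bf Proof:} A maximizer $v$ exists by compactness. Its Euler--Lagrange equation is $\Lambda v=K*f$, where $f=|v|^{q-2}v\one_{[0,1]}$, and a multiple of $f$ attains \eqref{dual}. Since $K>0$, the function $f$ has constant sign. This gives $v=\pm h$ with $h>0$, and \eqref{EL}.

We have $h^{q-1}\in L^{2/((q-1)D)}$, and $K$ is locally in $L^r$ for $r<1/D$. As $(q+1)D/2<1$, H\"older's inequality in \eqref{EL} shows that $h$ is bounded. It then tends to $0$ at infinity, and is H\"older continuous because $\int_0^1|K(x-z)-K(x'-z)|\,dz\le C|x-x'|^{1-D}$. By the strict Riesz rearrangement inequality (Lieb and Loss (2001), Theorem 3.9), $|f|$ is a translate of its symmetric decreasing rearrangement. Its support is $[0,1]$, so its center is $1/2$. Convolution with $K$ preserves this shape.

By \eqref{scale}, $\int_0^th^q\le\Lambda t^H$, with equality at $t=1$. Differentiating there gives $h(1)^q=H\Lambda$.

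By \eqref{rep}, $\langle A_hv,v'\rangle=(q-1)\Lambda^{-1}\int_0^1h^{q-2}vv'$. So $A_h$ is self-adjoint and nonnegative, and it is Hilbert--Schmidt because $2D<1$. Equation \eqref{EL} gives $A_hh=(q-1)h$. Finally, for $v\perp h$ we expand $\int_0^1(h+\varepsilon v)^q\le\Lambda(1+\varepsilon^2\|v\|^2)^{q/2}$ to second order and obtain $\langle A_hv,v\rangle\le\|v\|^2$. $\Box$

\begin{lem}\label{L2}
Let $b$ be a positive bounded function on $[0,1]$, and let $w\in\cE$ be a continuous solution of $w=K*(bw\one_{[0,1]})$. Suppose that there are positive maximizers $h_+$ and $h_-$ such that
\[
b\le(q-1)\Lambda^{-1}h_\pm^{q-2}\quad\text{on }\{x\in[0,1]:\pm w(x)>0\}.
\]
Then there are no points $0<x_1<x_2<x_3<x_4<1$ at which $w$ takes strictly alternating signs.
\end{lem}

{\bf Proof:} We use the extension of Caffarelli and Silvestre (2007); see also Frank and Lenzmann (2013), Section 3. Let $\mathcal V$ be the completion of the smooth compactly supported functions on the closed upper half-plane under the form $\cD(U)=c\iint_{y>0}y^D|\nabla U|^2$. For a suitable choice of $c$,
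\begin{equation}\label{trace}
\|U(\cdot,0)\|^2\le\cD(U),\qquad U\in\mathcal V .
\end{equation}
Equality holds if and only if $U$ is the Poisson extension of its trace for the equation $\mathrm{div}(y^D\nabla U)=0$. In that case $U$ is real analytic in $y>0$.

Let $W$ be the extension of $w$. It is continuous on the closed half-plane and tends to $0$ at infinity. Since $W$ gives equality in \eqref{trace},
\[
\cD(W,U)=\langle w,U(\cdot,0)\rangle=\int_0^1bw\,U(\cdot,0),\qquad U\in\mathcal V .
\]
If $\Omega$ is a component of $\{W>0\}$ in the closed half-plane, then $W\one_\Omega\in\mathcal V$, with gradient $\one_\Omega\nabla W$. Indeed, it is the limit of the compactly supported functions $(W-\varepsilon)_+\one_\Omega$.

Suppose that four alternating points exist. We claim that only one component of $\{W>0\}$ meets $(0,1)\times\{0\}$. If $\Omega_1$ and $\Omega_2$ both do, choose a nonzero linear combination $U$ of $W\one_{\Omega_1}$ and $W\one_{\Omega_2}$ whose trace $v$ is orthogonal to $h_+$. The two pieces have disjoint supports up to null sets, and $\cD(W\one_{\Omega_i})=\cD(W,W\one_{\Omega_i})$. Hence, by Lemma \ref{L1},
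\[
\cD(U)=\int_0^1bv^2\le\langle A_{h_+}v,v\rangle\le\|v\|^2 .
\]
So equality holds in \eqref{trace}, and $U$ is analytic. But $U$ vanishes on the nonempty open set $\{W<0\}$, so $U=0$. This contradiction proves the claim.

The same argument with $h_-$ applies to $\{W<0\}$. Thus $x_1$ is joined to $x_3$, and $x_2$ to $x_4$, by paths in the closed half-plane on which $W$ has opposite signs. Two such paths must intersect, which is impossible. $\Box$

\begin{lem}\label{L3}
In Lemma \ref{L2}, suppose in addition that $b$ is even and $w(1)=0$. Suppose also that either
\begin{itemize}
\item[(i)] $w$ is odd, or
\item[(ii)] $w$ is even and $\int_0^1bwg=0$ for some positive even continuous function $g$ that is nonincreasing on $[1/2,1]$.
\end{itemize}
Then $w=0$.
\end{lem}

{\bf Proof:} It suffices to show that $w=0$ on $(1/2,1)$.

(i) By Lemma \ref{L2} and reflection, $w$ does not change sign on $(1/2,1)$. We have
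\[
0=w(1)=\int_{1/2}^1\big(K(1-z)-K(z)\big)b(z)w(z)\,dz,
\]
and the bracket is positive. So $w=0$.

(ii) By Lemma \ref{L2} and reflection, $w$ changes sign at most once on $(1/2,1)$. If it does not change sign, then $\int bwg=0$ gives $w=0$. Otherwise we may assume that $w\ge0$ on $(1/2,r)$ and $w\le0$ on $(r,1)$, with $1/2<r<1$. The function $K_0(z)=K(z)+K(1-z)$ is strictly increasing on $(1/2,1)$, and $\int_{1/2}^1bwK_0=w(1)=0$. Therefore
\[
\int_{1/2}^1bwK_0\Big(\frac g{K_0}-\frac{g(r)}{K_0(r)}\Big)=0 .
\]
Since $g/K_0$ is strictly decreasing, the integrand is nonnegative, and again $w=0$. $\Box$

\medskip
{\bf Proof of Theorem \ref{T1}:} \underline{Uniqueness.} Let $h_+$ and $h_-$ be positive maximizers. Put $w=h_+-h_-$ and $b=\Lambda^{-1}\sum_{i=0}^{q-2}h_+^ih_-^{q-2-i}$. By \eqref{EL}, the assumptions of Lemma \ref{L2} hold. By Lemma \ref{L1}, $w$ and $b$ are even and $w(1)=0$. The function
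\[
g=\frac q{q-1}\int_0^1\big(th_+^{q-1}+(1-t)h_-^{q-1}\big)^{1/(q-1)}dt
\]
is positive, even and nonincreasing on $[1/2,1]$, and $\Lambda bwg=h_+^q-h_-^q$. Hence $\int_0^1bwg=0$, and Lemma \ref{L3} gives $w=0$.

\underline{Nondegeneracy.} Since $A$ is compact and $A\le1$ on $h^\perp$, we need only exclude a nonzero $w\perp h$ with $Aw=w$. As $A$ commutes with the reflection, we may take $w$ even or odd. As in Lemma \ref{L1}, $w$ is H\"older continuous with exponent $1-D$. For small $\varepsilon\in\R$ and $t>0$, \eqref{scale} gives
\[
\int_0^{1+t}(h+\varepsilon w)^q\le\Lambda(1+t)^H(1+\varepsilon^2\|w\|^2)^{q/2}.
\]
Using $Aw=w$ and $h(1)^q=H\Lambda$, the left side equals
\[
\Lambda+\tfrac q2\Lambda\varepsilon^2\|w\|^2+H\Lambda t+q\,h(1)^{q-1}w(1)\,\varepsilon t+O(|\varepsilon|^3+\varepsilon^2t+t^{2-D}).
\]
The right side has the same expansion without the term in $\varepsilon t$. Take $t=|\varepsilon|^\kappa$ with $1/(1-D)<\kappa<2$, which is possible because $D<1/2$. The error is then $o(|\varepsilon|t)$. Both signs of $\varepsilon$ are allowed, so $w(1)=0$. Now apply Lemma \ref{L3} with $b=(q-1)h^{q-2}/\Lambda$ and $h_\pm=g=h$, noting that $\int_0^1bwh=(q-1)\langle h,w\rangle=0$. It gives $w=0$. $\Box$

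\medskip
We also need the loss caused by moving the window. Put $d(a)=(\Lambda-\int_a^{a+1}h^q)/(q\Lambda)$. This function satisfies $d(-a)=d(a)$ and $d'(a)=(h(a)^q-h(-a)^q)/(q\Lambda)$. By \eqref{EL} and dominated convergence, as $a\downarrow0$,
\[
h(a)-h(-a)\sim\frac{h(0)^{q-1}}\Lambda\,a^{1-D}\int_0^\infty\big(|1-z|^{-D}-(1+z)^{-D}\big)dz=\frac{2h(0)^{q-1}}{\Lambda(1-D)}\,a^{1-D}.
\]
Since $c_0=\sigma^2h(0)^{2q-2}/\Lambda^2$, it follows that
\begin{equation}\label{drift}
d(a)\sim c_0|a|^\alpha,\qquad |d'(a)|\sim\alpha c_0|a|^{\alpha-1},\qquad a\to0 .
\end{equation}

\subsection{Separating the direction of the maximizer}

Fix $\gamma$ with $1/2<\gamma<\min(H,2/3)$, and let $\beta=(2\gamma-1)/(1-\gamma)\in(0,1)$. Consider vectors $\bz=(z_1,\dots,z_q)$ of $\gamma$-H\"older paths on $[-1,2]$ that vanish at $0$, and put $z_0(t)=t$. We give them the norm $\max_j\|z_j\|_\gamma$. The two examples are $\bZ=(Z_1,\dots,Z_q)$ and $\bz[v]=(\int_0^\cdot v^j)_{j\le q}$ for $v\in\cE$. The map $v\mapsto\bz[v]$ is continuous, by the embedding of $\cE$ in $L^{2/D}$.

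The powers of $h$ are continuous and of bounded variation. Integration by parts therefore gives, for $0\le i\le q$,
\begin{equation}\label{RS}
\Big|\int_a^{a'}h^i\,dz_j\Big|\le C\|z_j\|_\gamma|a'-a|^\gamma .
\end{equation}
For $y\in\R$ define
\[
(\mathcal T_y\bz)_j=\sum_{i=0}^j\binom ji y^{j-i}\int_0^\cdot h^{j-i}dz_i,\qquad
N(\bz)=\frac1\Lambda\int_0^1h^{q-1}dz_1,\qquad \bz^\perp=\mathcal T_{-N(\bz)}\bz .
\]
These maps are continuous. They satisfy $\mathcal T_y\mathcal T_{y'}=\mathcal T_{y+y'}$ and $N(\mathcal T_y\bz)=N(\bz)+y$, so $(\mathcal T_y\bz)^\perp=\bz^\perp$. Also $N(\bz[\pm h])=\pm1$ and $\bz[\pm h]^\perp=0$.

By \eqref{EL}, $N:=N(\bZ)=\xi(h)$ is standard normal. By the Cameron--Martin theorem and the shift formula for multiple integrals, the law of $\bZ$ under $e^{yN-y^2/2}\PP$ is the law of $\mathcal T_y\bZ$ under $\PP$. So the law of $\bZ^\perp$ is the same under all these measures, which means that {\it $\bZ^\perp$ is independent of $N$}. Set
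\[
\cN=\max_j\|Z_j^\perp\|_\gamma^{1/j},\qquad V_j(a,t)=\int_a^{a+t}h^{q-j}dZ_j^\perp,\qquad R=\frac{q-1}{2\Lambda}V_2(0,1).
\]
By \eqref{hyp} and \eqref{RS}, $\E e^{c\cN^2}<\infty$ for some $c>0$. From the definitions, $V_0(0,1)=\Lambda$, $V_1(0,1)=0$ and $V_2(0,1)=\int_0^1h^{q-2}dZ_2-\Lambda N^2$. Diagonalizing $A$ gives
\[
R=-\frac{q-1}2+\frac12\sum_{i\ge1}\theta_i(g_i^2-1)
\]
with independent standard normal $g_i$. Hence, by Theorem \ref{T1},
\begin{equation}\label{R}
\E e^R=\Delta,\qquad \E e^{pR}<\infty\ \text{ for some }p>1 .
\end{equation}

From now on $u=\Lambda\lambda^q$. For a compact interval $J$ and for $0<\delta\le1/2$, put
\[
E_J=\Big\{\sup_{a\in J,\ 0\le t\le1}X(a,t)>u\Big\},\qquad \cL_\pm=\{|N\mp\lambda|\le\delta\lambda,\ \cN\le\delta\lambda\}.
\]
Let $\cL=\cL_+$ if $\nu=1$, and $\cL=\cL_+\cup\cL_-$ if $\nu=2$. When $\nu=2$, the map $\xi\mapsto-\xi$ preserves $X$ and exchanges the disjoint events $\cL_+$ and $\cL_-$.

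\begin{lem}\label{L4}
(a) For every $\delta$ there are $\eta\in(0,\delta]$ and $c>0$ such that $\PP(E_{[-\eta,\eta]}\setminus\cL)\le e^{-(1+c)\lambda^2/2}$ for large $\lambda$.

(b) For disjoint compact intervals $J,J'$ there is $c>0$ such that $\PP(E_J\cap E_{J'})\le e^{-(1+c)\lambda^2/2}$ for large $\lambda$.
\end{lem}

{\bf Proof:} Each event is a condition on $\bZ^{(\lambda)}=(\lambda^{-j}Z_j)_{j\le q}$ that does not involve $\lambda$. For (b) we take the paths on an interval containing all the windows. By Lemma \ref{A1}, it suffices to show that for small $\varepsilon$, and $\eta=\varepsilon$, the condition fails for every $\bz$ within $\varepsilon$ of $\{\bz[v]:\|v\|\le1+\varepsilon\}$.

Suppose not. We obtain $v_n$ with $\|v_n\|\le1+o(1)$, and windows $[a_n,a_n+t_n]$ with $t_n\le1$ on which $\int v_n^q\ge\Lambda-o(1)$. If $X=|Y|$, the integral is taken in absolute value. Pass to a subsequence along which $a_n\to a$, $t_n\to t$ and $v_n\to v$ weakly. The compact embedding and \eqref{scale} force $t=1$ and $\|v\|=1$, so the convergence is strong. By Theorem \ref{T1}, $v=\pm h(\cdot-a)$, with the plus sign if $\nu=1$.

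In case (a) we have $a=0$. The paths then converge to $\bz[\pm h]$, and by continuity they eventually satisfy the condition defining $\cL$. This is a contradiction. In case (b) we get $h(\cdot-a)=h(\cdot-a')$ with $a\ne a'$, which is impossible since $h$ is positive and tends to $0$ at infinity. $\Box$

\medskip
Since $\bZ=\mathcal T_N\bZ^\perp$, conditioning on $N=y>0$ turns $Y$ into $\Lambda y^q+q\Lambda y^{q-2}F$, where
\begin{equation}\label{F}
F(a,t)=\frac{y^2(V_0(a,t)-\Lambda)}{q\Lambda}+\frac y\Lambda V_1(a,t)+\frac1{q\Lambda}\sum_{j=2}^q\binom qjy^{2-j}V_j(a,t).
\end{equation}
The next two lemmas concern this conditioned field in the range
\begin{equation}\label{range}
|y-\lambda|\le\delta\lambda,\qquad \cN\le\delta\lambda,\qquad |a|\le\delta,\qquad 0\le t\le1 .
\end{equation}

\begin{lem}\label{L5}
There is a constant $C_1$, independent of $\delta$, such that in the range \eqref{range} we have $|F(a,1)|\le C_1\delta y^2$, $Y(a,t)\ge-C_1\delta y^q$ and
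\[
|F(0,1)-R|+\sup_{0\le t\le1}\big(F(a,t)-F(a,1)\big)\le C_1\cN^2(\cN/\lambda)^\beta .
\]
\end{lem}

{\bf Proof:} We have $\cN\le2\delta y\le y$, and $|V_j|\le C\cN^j$ for $j\ge1$ by \eqref{RS}. This gives the first two bounds, and also $|F(0,1)-R|\le C\cN^3/y$. Since $h$ is bounded below on $[-1,2]$,
\[
F(a,t)-F(a,1)\le-cy^2(1-t)+Cy\cN(1-t)^\gamma .
\]
The maximum of the right side over $t\le1$ is a constant times $\cN^2(\cN/y)^\beta$. $\Box$

\medskip
Define $\chi(z)=\frac12y^2\big((1+qz/y^2)_+^{2/q}-1\big)$, so that
\[
\tfrac12(Y_+/\Lambda)^{2/q}=\tfrac12y^2+\chi(F).
\]
For $|z|\le y^2/(2q)$ we have $1/2\le\chi'(z)\le2$ and $\chi(z)\le z$. Also $\chi(z)\to z$ locally uniformly as $y\to\infty$. We now fix $\delta$ so small that the following hold.
\begin{itemize}
\item In the range \eqref{range}, $Y>-u$, and both $F(a,1)$ and $\sup_tF(a,t)$ have modulus at most $y^2/(2q)$. In particular $Y(a,1)>0$, and the exceedances of $u$ by $X$ and by $Y$ coincide.
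\item The two ratios in \eqref{drift} lie in $[1/2,2]$ for $0<|a|\le\delta$.
\item The variable $\overline\Theta=R+3C_1\delta^\beta\cN^2$ satisfies $\E e^{p\overline\Theta}<\infty$ for some $p>1$. This is possible by \eqref{R} and H\"older's inequality.
\end{itemize}
We then fix $\eta$ as in Lemma \ref{L4}(a).

Let $J\subset[-\eta,\eta]$ be an interval of length $L>0$ that contains $0$. Put
\[
\zeta(a)=\tfrac12\big(X(a,1)_+/\Lambda\big)^{2/q},\qquad \ell=(c_0\lambda^2)^{-1/\alpha},\qquad U(\tau)=\zeta(\ell\tau)-\zeta(0),
\]
and
\[
m=\max_{J/\ell}U,\qquad \rho=\frac{e^m}{\int_{J/\ell}e^{U(\tau)}d\tau},\qquad \Theta=\sup_{a\in J,\ 0\le t\le1}\chi(F(a,t))-m .
\]
With $x=(\lambda^2-y^2)/2$, the event $E_J$ becomes $\{x<m+\Theta\}$ in the range \eqref{range}.

\begin{lem}\label{L6}
There are variables $\Gamma=\Gamma_\lambda\ge1$, depending only on $\bZ^\perp$ and $\lambda$, and with every moment bounded in $\lambda$, such that in the range \eqref{range}, for $\lambda\ge\lambda_0(L)$,
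\[
0\le m\le C\Gamma^3,\qquad \rho\le C\Gamma^6,\qquad \Theta\le\overline\Theta\le C\Gamma .
\]
Suppose further that $0$ is interior to $J$, and that $x$ is fixed while $\lambda\to\infty$. Then $(\Theta,m,\rho)$ converges in distribution to $(R,m_\infty,\rho_\infty)$. Here $m_\infty=\sup U_\infty$, $\rho_\infty=e^{m_\infty}/\int_\R e^{U_\infty}$, and $U_\infty$ is independent of $R$.
\end{lem}

{\bf Proof:} Let $B(\tau)=\lambda\Lambda^{-1}V_1(\ell\tau,1)$ for $|\tau|\le\eta/\ell$. By \eqref{F} and \eqref{RS},
\begin{equation}\label{dec}
F(\ell\tau,1)-F(0,1)=-y^2d(\ell\tau)+\frac y\lambda B(\tau)+Q(\tau),
\end{equation}
where $Q(0)=0$ and $|Q(\tau)-Q(\tau')|\le C\cN^2\ell^\gamma|\tau-\tau'|^\gamma$. The process $B$ is Gaussian. Indeed, $B(\tau)$ is the value of $\xi$ at the projection on $h^\perp$ of
\[
\phi_\tau=\lambda\Lambda^{-1}K*\big(h^{q-1}(\one_{[\ell\tau,\ell\tau+1]}-\one_{[0,1]})\big).
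\]
Hence $\E(B(\tau)-B(\tau'))^2\le C|\tau-\tau'|^\alpha$, uniformly in $\lambda$. The $\gamma$-H\"older seminorm of $B$ on $\{|\tau|\le2^n\}$ therefore has $L^p$ norm at most $C_p2^{n(\alpha/2-\gamma)}$. Since $\alpha<2$, summing over $n$ shows that
\[
\Gamma=1+\cN^2+\sup_{\tau\ne\tau'}\frac{|B(\tau)-B(\tau')|}{|\tau-\tau'|^\gamma(1+|\tau|+|\tau'|)^{1-\gamma}}
\]
has all moments bounded in $\lambda$.

By \eqref{drift}, the left side of \eqref{dec} is at most $-c|\tau|^\alpha+C\Gamma(1+|\tau|)$. Using $\alpha>3/2$ and $1/2\le\chi'\le2$, we get
\begin{equation}\label{Ub}
U(\tau)\le C\Gamma(1+|\tau|),\qquad\text{and}\qquad U(\tau)\le-c|\tau|^\alpha\ \text{ for }|\tau|\ge C\Gamma^2 .
\end{equation}
In the same way,
\[
|U(\tau)-U(\tau')|\le C\Gamma(1+|\tau|)|\tau-\tau'|^\gamma\quad\text{for }|\tau-\tau'|\le1 .
\]
So $m$ is attained at a point with $|\tau|\le C\Gamma^2$, and $m\le C\Gamma^3$. Since $\gamma>1/2$, we have $U\ge m-C$ on a subinterval of $J/\ell$ of length $\Gamma^{-6}$ next to that point. This gives $\rho\le C\Gamma^6$.

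Next, $\max_{a\in J}\chi(F(a,1))=\chi(F(0,1))+m$. By Lemma \ref{L5},
\[
0\le\Theta-\chi(F(0,1))\le2C_1\cN^2(\cN/\lambda)^\beta .
\]
Hence $\Theta\le\overline\Theta\le C\cN^2\le C\Gamma$, and $\Theta\to R$ almost surely when $x$ is fixed.

It remains to identify the limit of $U$. For fixed $\tau,\tau'$, the difference $\phi_\tau-\phi_{\tau'}$ is the potential of a function supported on two intervals of length $\ell|\tau-\tau'|$, one near $0$ and one near $1$. Their cross term in the squared norm is $O(\lambda^2\ell^2)$, which tends to $0$ because $\alpha<2$. Thus
\[
\|\phi_\tau-\phi_{\tau'}\|^2=2\lambda^2\Lambda^{-2}h(0)^{2q-2}\sigma^2\ell^\alpha|\tau-\tau'|^\alpha+o(1)\to2|\tau-\tau'|^\alpha .
\]
For continuous $v\in\cE$, \eqref{rep} gives $\langle\phi_\tau,v\rangle=O(\lambda\ell)\to0$. Such $v$ are dense, so $\phi_\tau\to0$ weakly. The projection on $h^\perp$ therefore has no effect in the limit. Moreover, $B$ is asymptotically independent of any finitely many variables $\xi(v)$, and hence of $R$.

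Together with tightness, this shows that $(R,B)$ converges in law to $(R,\sqrt2B_\alpha)$, locally uniformly in $\tau$, with independent components. By \eqref{drift} and \eqref{dec}, $(R,U)$ converges to $(R,U_\infty)$ in the same sense. The second bound in \eqref{Ub} extends the convergence to the supremum and the integral. $\Box$

\subsection{Tails and the limit law}

\begin{lem}\label{L7}
Relation \eqref{one} holds, and \eqref{tail} holds for $0<L\le\eta$.
\end{lem}

{\bf Proof:} Let $J_s=[-s,L-s]$ and $\pi_s=e^{\zeta(0)}/\int_{J_s}e^{\zeta(a)}da$. The weights $e^{\zeta(s)}/\int_0^Le^{\zeta}$ integrate to one over $s\in[0,L]$. By stationarity,
\begin{equation}\label{SY}
\PP(E_{[0,L]})=\int_0^L\E[\pi_s;E_{J_s}]\,ds .
\end{equation}
Since $|\zeta(a)-\zeta(0)|\le C(\|Z\|_\gamma|a|^\gamma)^{2/q}$, we have $\pi_s\le C_L(1+\|Z\|_\gamma)^{1/\gamma}$, and this variable has all moments. By Lemma \ref{L4}(a) and H\"older's inequality, the complement of $\cL$ contributes $o(\Psi(\lambda))$ to \eqref{SY}. By symmetry, $\cL$ contributes $\nu$ times as much as $\cL_+$.

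We condition on $N=y$ and substitute $x=(\lambda^2-y^2)/2$. Let $\varphi$ be the standard normal density. As $\varphi(y)=\varphi(\lambda)e^x$ and $\pi_s=\ell^{-1}e^{-m}\rho$,
\[
\E[\pi_s;E_{J_s}\cap\cL_+]=\frac{\varphi(\lambda)}{\lambda\ell}\int_{|y-\lambda|\le\delta\lambda}\frac\lambda y\,
\E\big[e^{x-m}\rho;\ x<m+\Theta,\ \cN\le\delta\lambda\big]\,dx .
\]
By Lemma \ref{L6}, the variable under the last expectation is at most
\[
C\Gamma^6\min\Big(e^x,\ e^{\overline\Theta}\one\{x\le C\Gamma^3\}\Big).
\]
For fixed $x$ it is therefore uniformly integrable. By H\"older's and Markov's inequalities, its expectation is at most $Ce^x$ for $x\le1$ and at most $Cx^{-2}$ for $x\ge1$. These bounds are uniform in $s$ and $\lambda$.

For $0<s<L$, Lemma \ref{L6} gives convergence of the expectation for all but countably many $x$. By dominated convergence, the integral in $x$ tends to
\[
\int_\R\E\big[e^{x-m_\infty}\rho_\infty;\ x<m_\infty+R\big]dx=\E\rho_\infty\,\E e^R=\cH_\alpha\Delta,
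\]
where we used \eqref{DY} and \eqref{R}. Dominated convergence in $s$, together with $\varphi(\lambda)/\lambda\sim\Psi(\lambda)$, gives \eqref{tail}.

For \eqref{one} no weights are needed. Let $\Theta'$ be $\chi(F(0,1))$ for the first probability and $\sup_t\chi(F(0,t))$ for the second. Up to $o(\Psi(\lambda))$, the probability equals
\[
\nu\,\frac{\varphi(\lambda)}\lambda\int_{|y-\lambda|\le\delta\lambda}\frac\lambda y\,e^x\,\PP(x<\Theta',\ \cN\le\delta\lambda)\,dx .
\]
By Lemma \ref{L5}, $\Theta'\le\overline\Theta$ on $\{\cN\le\delta\lambda\}$, and $\Theta'\to R$ for fixed $x$. So the integral tends to $\E e^R=\Delta$. $\Box$

\begin{lem}\label{L8}
Fix $0<L\le\eta/2$ and write $E_i=E_{[iL,(i+1)L]}$. Then $\PP(E_0\cap E_1)=o(\mu(u))$. Moreover, there is $c>0$ such that $\sup_{i\ge2}\PP(E_0\cap E_i)\le e^{-(1+c)\lambda^2/2}$ for large $\lambda$.
\end{lem}

{\bf Proof:} The first claim follows from Lemma \ref{L7} and the identity $\PP(E_0\cap E_1)=2\PP(E_0)-\PP(E_{[0,2L]})$. For any finite set of indices $i\ge2$, the second claim is Lemma \ref{L4}(b).

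For large $i$ we use the truncated field $Y^{(r)}$ of Lemma \ref{A2}. Given $\varepsilon>0$, fix $r$ so large that $|Y-Y^{(r)}|\le\varepsilon\lambda^q$ on a given block, outside an event of probability $Ce^{-\lambda^2}$. For $(i-1)L>r+1$, the restrictions of $Y^{(r)}$ to blocks $0$ and $i$ are independent. Hence
\[
\PP(E_0\cap E_i)\le2Ce^{-\lambda^2}+\Big(\PP\big(M(L,1)>(\Lambda-2\varepsilon)\lambda^q\big)+Ce^{-\lambda^2}\Big)^2 .
\]
For small $\varepsilon$ and large $\lambda$ this is at most $e^{-3\lambda^2/4}$, by Lemma \ref{L7}. $\Box$

\medskip
{\bf Proof of Theorem \ref{T2}:} Divide $[0,L]$ into equal intervals of length at most $\eta/2$. Then apply Lemmas \ref{L7} and \ref{L8} and Bonferroni's inequalities. $\Box$

\medskip
{\bf Proof of Theorem \ref{T3}:} By self-similarity we may take $T=1$. Fix $x$ and let $u=\Lambda a^q+q\Lambda a^{q-2}(\omega+x)$. Then $\lambda^2/2=\ln S+\omega+x+o(1)$, and so $S\mu(u)\to e^{-x}$.

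Take $r=\lambda^{(q+6)/D}$ and $z=\lambda^{q-3}$. Let $X^{(r)}$ be $Y^{(r)}$ or $|Y^{(r)}|$, according to the choice of $X$. By Lemma \ref{A2},
\begin{equation}\label{approx}
\PP\Big(\sup_{0\le s,t\le1}|X(s,t)-X^{(r)}(s,t)|>z\Big)\le Ce^{-c\lambda^3}.
\end{equation}
We have $Se^{-c\lambda^3}\to0$, and $\mu(u+O(z))\sim\mu(u)$. It therefore suffices to prove that
\[
\PP\Big(\sup_{0\le s\le S,\ 0\le t\le1}X^{(r)}(s,t)\le u'\Big)\to\exp(-e^{-x}),\qquad u'=u\pm z .
\]

Let $L=\eta/2$, and let $E_i'$ be the event that $X^{(r)}$ exceeds $u'$ on $[iL,(i+1)L]\times[0,1]$. By \eqref{approx} and Theorem \ref{T2}, $\PP(E_i')\sim L\mu(u)$. In particular the last, incomplete block is negligible. The events $E_i'$ are stationary and $n_0$-dependent, with $n_0=O(r)$. By \eqref{approx} and Lemma \ref{L8}, and since $r$ is a power of $\lambda$,
\[
\sum_{i=1}^{n_0}\PP(E_0'\cap E_i')=o(\mu(u)).
\]
Let $n=\lfloor S/L\rfloor$. Theorem 1 of Arratia, Goldstein and Gordon (1989) gives
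\[
\Big|\PP\Big(\bigcap_{i=0}^{n-1}(E_i')^c\Big)-e^{-n\PP(E_0')}\Big|\le n(2n_0+1)\PP(E_0')^2+2n\sum_{i=1}^{n_0}\PP(E_0'\cap E_i')\to0 .
\]
As $n\PP(E_0')\to e^{-x}$, the claim follows. The convergence is uniform in $x$ because the limit is continuous. $\Box$

\medskip
{\bf Proof of Proposition \ref{P1}:} Take $X=|Y|$, $a=\sqrt{2\ln S}$ and $0<\varepsilon<1$. By Theorem \ref{T2} and a union bound,
\[
\PP\big(M(S,1)>\Lambda(1+\varepsilon)^qa^q\big)\le S^{-\varepsilon}\qquad\text{for large }S .
\]
For the lower bound let $\lambda=(1-\varepsilon)a$, and take $r$ and $z$ as in \eqref{approx}. The interval $[0,S]$ contains at least $S/(2r)$ unit blocks on which the fields $X^{(r)}$ are independent. On each of them, $X^{(r)}$ exceeds $\Lambda\lambda^q+z$ with probability at least $S^{-(1-\varepsilon)}$. Hence
\[
\PP\big(M(S,1)\le\Lambda(1-\varepsilon)^qa^q\big)\le\exp\big(-S^\varepsilon/(2r)\big)+CSe^{-c\lambda^3}\le S^{-1}
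\]
for large $S$.

For $T\le1/2$, the modulus of continuity lies between $M(1/2,T)$ and $M(1,T)$. These have the laws of $T^HM(1/(2T),1)$ and $T^HM(1/T,1)$. The Borel--Cantelli lemma gives the limit along $T_n=e^{-\sqrt n}$. Since $T_{n+1}/T_n\to1$, monotonicity in $T$ completes the proof. $\Box$

\medskip
{\bf Proof of Proposition \ref{P2}:} We may take $G_i=(Z_1(i)-Z_1(i-1))/\sigma$. Then
\[
\sigma^q\mathrm{He}_q(G_i)=I_q\Big(\Big(\int_{i-1}^ik(x-\cdot)\,dx\Big)^{\otimes q}\Big).
\]
Consider the stationary sequence $\sigma^q\mathrm{He}_q(G_i)-(Z(i)-Z(i-1))$. Its covariance at lag $l$ is a sum of four terms, each equal to $\pm q!\,l^{-qD}(1+O(1/l))$, two with each sign. So the covariance is summable. For $j>q$, the variance of $\sum_{i\le l}\mathrm{He}_j(G_i)$ is $O(l^{2-jD}+l\ln l)$. Consequently, for some $\varepsilon\in(0,H)$,
\[
\Big\|\frac{\sigma^q}{f_q}\sum_{j=i+1}^{i+l}f(G_j)-Y(i,l)\Big\|_2\le Cl^{H-\varepsilon}.
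\]
By hypercontractivity and a union bound, the largest of these differences over $i\le n$ and $l\le m$ is $O_\PP(m^{H-\varepsilon}(\ln n)^{p/2})$. By \eqref{hyp}, restricting $(s,t)$ to integers changes $M(n,m)$ by $O_\PP((\ln n)^{q/2})$. Both errors are $o_\PP(m^H)$. The scale in Theorem \ref{T3} is $q\Lambda m^Ha^{q-2}$, so the result follows. $\Box$

\section{Appendix}

The first lemma is a form of the large deviation bound for Wiener chaos of Ledoux (1990) and Hairer and Weber (2015). We include the short proof. The paths are taken on any fixed compact interval containing $0$, with the norm of Section 5.2.

\begin{lem}\label{A1}
For every $\varepsilon>0$ and all large $\lambda$, the probability that $\bZ^{(\lambda)}=(\lambda^{-j}Z_j)_{j\le q}$ is at distance more than $\varepsilon$ from $\{\bz[v]:\|v\|\le1+\varepsilon\}$ is at most $e^{-(1+\varepsilon)\lambda^2/2}$.
\end{lem}

{\bf Proof:} Let $(e_i)$ be an orthonormal basis of $\cE$. Put $v_n=\sum_{i\le n}\xi(e_i)e_i$, and let $Z_j^n$ be the conditional expectation of $Z_j$ given $\xi(e_1),\dots,\xi(e_n)$.

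The variance of an increment of $Z_j-Z_j^n$ over $[s,t]$ is at most $C|t-s|^{2H}$, and it tends to $0$ uniformly as $n\to\infty$. For fixed $\gamma'\in(\gamma,H)$ it is therefore at most $\varepsilon_n^2|t-s|^{2\gamma'}$, with $\varepsilon_n\to0$. By \eqref{hyp}, we can fix $n$ such that
\[
\PP\big(\|Z_j-Z_j^n\|_\gamma>\varepsilon\lambda^j/2\big)\le Ce^{-(1+\varepsilon)\lambda^2},\qquad j\le q .
\]
Also $\PP(\|v_n\|>(1+\varepsilon)\lambda)=\exp(-(1+\varepsilon)^2\lambda^2/2+o(\lambda^2))$.

The variable $Z_j^n(t)$ is the Wick-ordered form of the polynomial $\int_0^tv_n^j$. The difference between the two is a polynomial of degree at most $j-2$ in $\xi(e_1),\dots,\xi(e_n)$, whose coefficients are $\gamma$-H\"older in $t$. So outside the exceptional events above, $\bZ^{(\lambda)}$ is within $\varepsilon/2+O(\lambda^{-2})$ of $\bz[v_n/\lambda]$, and $\|v_n/\lambda\|\le1+\varepsilon$. $\Box$

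\begin{lem}\label{A2}
For $r\ge4$, define $Y^{(r)}$ in the same way as $Y$, with $k\one_{[0,r]}$ in place of $k$. Then $Y^{(r)}(s,t)$ depends only on the noise in $[s-r,s+t]$, and
\[
\PP\Big(\sup_{0\le s,t\le1}|Y(s,t)-Y^{(r)}(s,t)|>z\Big)\le C\exp\big(-c(zr^{D/2})^{2/q}\big),\qquad z>0 .
\]
\end{lem}

{\bf Proof:} The first statement is clear from the definition. Let $K_r$ be the analogue of $K$ for the truncated kernel. For $|x|\le2$,
\[
0\le K(x)-K_r(x)\le C\int_{r-2}^\infty w^{-1-D}dw\le Cr^{-D}.
\]
The kernel of $Y^{(r)}(s,t)$ is nonnegative and is dominated by that of $Y(s,t)$. Hence, for $t\le2$,
\[
\E\big(Y(s,t)-Y^{(r)}(s,t)\big)^2\le q!\int_0^t\!\!\int_0^t(K^q-K_r^q)(x-x')\,dx\,dx'\le Cr^{-D}t^{2H}.
\]
The claim follows from \eqref{hyp}. $\Box$

\begin{thebibliography}{99}\small
\bibitem{} Albin, J.M.P. (1998). On extremal theory for self-similar processes. {\it Ann. Probab.} 26.
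\bibitem{} Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17.
\bibitem{} Ayache, A. (2020). Lower bound for local oscillations of Hermite processes. {\it Stochastic Process. Appl.} 130. arXiv:1903.04475.
\bibitem{} Borell, C. (1978). Tail probabilities in Gauss space. In {\it Lecture Notes in Math.} 644, Springer.
\bibitem{} Caffarelli, L. and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. {\it Comm. Partial Differential Equations} 32.
\bibitem{} Daw, L. and Loosveldt, L. (2022). Wavelet methods to study the pointwise regularity of the generalized Rosenblatt process. {\it Electron. J. Probab.} 27.
\bibitem{} D\c{e}bicki, K., Hashorva, E. and Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. {\it Ann. Probab.} 44.
\bibitem{} Dieb, A., Ianni, I. and Salda\~na, A. (2023). Uniqueness and nondegeneracy of least-energy solutions to fractional Dirichlet problems. Preprint.
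\bibitem{} Dieker, A.B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. {\it Bernoulli} 20.
\bibitem{} Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} 50.
\bibitem{} Dou, J. and Zhu, M. (2019). Nonlinear integral equations on bounded domains. {\it J. Funct. Anal.} 277.
\bibitem{} Ellis, R.S. and Rosen, J.S. (1982). Laplace's method for Gaussian integrals with an application to statistical mechanics. {\it Ann. Probab.} 10.
\bibitem{} Fall, M.M. and Weth, T. (2023). Nondegeneracy properties and uniqueness of positive solutions to a class of fractional semilinear equations. Preprint.
\bibitem{} Frank, R.L. and Lenzmann, E. (2013). Uniqueness of non-linear ground states for fractional Laplacians in $\R$. {\it Acta Math.} 210.
\bibitem{} Friz, P.K. and Klose, T. (2022). Precise Laplace asymptotics for singular stochastic PDEs: the case of 2D gPAM. {\it J. Funct. Anal.} 283.
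\bibitem{} Hairer, M. and Weber, H. (2015). Large deviations for white-noise driven, nonlinear stochastic PDEs in two and three dimensions. {\it Ann. Fac. Sci. Toulouse Math.} 24.
\bibitem{} Hashorva, E., Korshunov, D. and Piterbarg, V.I. (2015). Asymptotic expansion of Gaussian chaos via probabilistic approach. {\it Extremes} 18.
\bibitem{} Hashorva, E. and Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. {\it Statist. Probab. Lett.} 83.
\bibitem{} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{} Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes and Related Properties of Random Sequences and Processes}. Springer.
\bibitem{} Ledoux, M. (1990). A note on large deviations for Wiener chaos. In {\it S\'eminaire de Probabilit\'es XXIV}, Springer.
\bibitem{} Lieb, E.H. and Loss, M. (2001). {\it Analysis}, 2nd ed. American Mathematical Society.
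\bibitem{} Lin, C.-S. (1994). Uniqueness of least energy solutions to a semilinear elliptic equation in $\R^2$. {\it Manuscripta Math.} 84.
\bibitem{} Loosveldt, L. (2023). Multifractional Hermite processes: definition and first properties. {\it Stochastic Process. Appl.} 165.
\bibitem{} Mori, T. and Oodaira, H. (1986). The law of the iterated logarithm for self-similar processes represented by multiple Wiener integrals. {\it Probab. Theory Related Fields} 71.
\bibitem{} Pickands, J., III (1969). Upcrossing probabilities for stationary Gaussian processes; Asymptotic properties of the maximum in a stationary Gaussian process. {\it Trans. Amer. Math. Soc.} 145.
\bibitem{} Piterbarg, V.I. (1996). {\it Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\bibitem{} Piterbarg, V.I. (2016). Large extremes of Gaussian chaos processes. {\it Dokl. Math.} 93.
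\bibitem{} Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. {\it Electron. J. Stat.} 10.
\bibitem{} Shepp, L.A. (1971). First passage time for a particular Gaussian process. {\it Ann. Math. Statist.} 42.
\bibitem{} Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. {\it Bernoulli} 6.
\bibitem{} Tan, Z. (2015). Limit laws on extremes of non-homogeneous Gaussian random fields. arXiv:1501.04422.
\bibitem{} Tan, Z. and Zheng, S. (2019). Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.
\bibitem{} Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. {\it Z. Wahrsch. Verw. Gebiete} 50.
\bibitem{} Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. {\it Extremes} 11.
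\bibitem{} Zolotarev, V.M. (1961). Concerning a certain probability problem. {\it Theory Probab. Appl.} 6.
\end{thebibliography}

\end{document}
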